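\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}

\title{Sharp Dini thresholds for Lipschitz continuity of solutions and
multipliers to semilinear elliptic control problems with mixed pointwise
constraints on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semilinear elliptic problems with a distributed control and a Neumann
boundary control, each subject to a mixed pointwise constraint. Under a sign
condition on the constraints, Nhu, Tuan, Giang and Huong proved that local
minimizers and their multipliers are Lipschitz continuous on $C^{1,1}$ domains.
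Keeping their structural hypotheses, we allow Dini continuous leading
coefficients and domains that are locally $C^{1,\mathrm{Dini}}$ images of convex
domains. Lipschitz continuity persists if each of these convex domains is
planar, or is a polytope, or has a normal whose modulus of continuity satisfies
a cubic Dini condition. In dimension at least three we obtain two exact
thresholds for a concave modulus $\omega$. The conclusion holds on all bounded
convex $C^{1,\omega}$ domains if and only if $\int_0^1\omega(t)^3\,dt/t<\infty$.
It holds on all bounded convex domains that are locally $C^{1,\omega}$ images of
polytopes if and only if $\int_0^1\omega(t)\,dt/t<\infty$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary
$\Gamma$. Fix exponents $p,q\ge2$ with $p>N/2$, $q>N-1$, and weights
$\lambda_i,\mu_i>0$. By (P) we mean the problem of minimizing
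\begin{align}
I(y,u,v)={}&\int_\Omega\Big(L(x,y)+\frac{\lambda_1}2|u|^2
 +\frac{\lambda_2}p|u|^p\Big)dx\notag\\
&+\int_\Gamma\Big(\ell(x,y)+\frac{\mu_1}2|v|^2+\frac{\mu_2}q|v|^q\Big)d\sigma
\tag{P.1}
\end{align}
over $(u,v)\in L^p(\Omega)\times L^q(\Gamma)$ and
$y\in H^1(\Omega)\cap C(\overline\Omega)$, subject to
\begin{gather}
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad \partial_{\nu_A}y=v\ \text{ on }\Gamma,
\tag{P.2}\label{state}\\
g_1(x,y)+\zeta_1(u)\le0\ \text{ a.e.\ in }\Omega,\qquad
g_2(x,y)+\zeta_2(v)\le0\ \text{ a.e.\ on }\Gamma.\tag{P.3}\label{constr}
\end{gather}
Here $A$ is a symmetric elliptic operator, $\partial_{\nu_A}$ is its conormal
derivative, and $\zeta_1,\zeta_2$ are strictly monotone. The hypotheses are
listed in Section~\ref{sec:ass}.

Mixed constraints, unlike pure state constraints, can have multipliers that are
functions, and Lipschitz bounds for controls and multipliers are a basic tool in
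discretization. We ask how regular the domain has to be for such bounds to hold.

\medskip
We begin with earlier work on control problems. For distributed controls,
multipliers in $L^2$ and $L^\infty$ were obtained in \cite{T05,RT06}, and
R\"osch and Tr\"oltzsch \cite{RT07} proved Lipschitz regularity. With both kinds
of control, Giang, Tuan and Son \cite{GTS} obtained Lipschitz multipliers when
the optimal state is assumed Lipschitz, and Kien et al.\ \cite{Kien} proved
H\"older regularity for a special case of (P). The closest result is Theorem~3.1
of Nhu, Tuan, Giang and Huong \cite{NTGH}. It gives Lipschitz continuity of the
state, the adjoint state, both controls and both multipliers, provided that
$\Gamma$ is $C^{1,1}$ and that the leading coefficients of $A$, $L_y$ and
$\ell_y$ are Lipschitz in $x$. For box constraints on convex polygons, see
\cite{CMT}.

On the side of linear equations, Dong, Lee and Kim \cite[Thm.~1.7]{DLK} proved
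$C^1$ regularity for the conormal problem on $C^{1,\mathrm{Dini}}$ domains, even
for coefficients of Dini mean oscillation. Their theorem allows one to extend
\cite{NTGH} to such domains, and we claim no novelty for that case. On convex
domains, gradient bounds for \emph{zero} Neumann data are due to Maz'ya
\cite{Maz} and, in local form, to Banerjee and Lewis \cite{BL}. They do not
suffice for (P), where the Neumann data contain the boundary control and its
multiplier. The estimates for Robin problems in \cite{DL,YYY} concern finite
integrability exponents of the gradient, and \cite{LP} concerns $H^2$
regularity. Polygons and polyhedra are usually treated by expansions at corners
and edges \cite{Gr,MR}; see \cite{ACH} for the Laplacian on convex polytopes of
any dimension.

\medskip
Our first result, Theorem~\ref{thm:main}, concerns domains that are locally
$C^{1,\mathrm{Dini}}$ images of convex domains, called models. The leading
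coefficients and $\ell_y$ need only be Dini continuous, and $L_y$ may be merely
measurable in $x$. The remaining hypotheses of \cite{NTGH}, including their sign
condition, are kept. We prove that all six functions are Lipschitz if each model
is planar, or is a polytope, or has a normal with a modulus of continuity
$\omega$ such that
\begin{equation}\label{cubic}
\int_0^1\omega(t)^3\,\frac{dt}t<\infty .
\end{equation}
If \eqref{cubic} fails, we obtain the modulus
$r\big(1+\int_r^1\omega(t)^3dt/t\big)^{1/2}$.

Our second result, Theorem~\ref{thm:sharp}, shows for $N\ge3$ and concave
$\omega$ that neither \eqref{cubic} nor this modulus can be improved in the class
of convex $C^{1,\omega}$ domains. It also shows that the threshold changes when
edges are present. For convex domains with $C^{1,\omega}$ charts onto polytopes,
it is the ordinary Dini condition. For $\omega(t)=|\log t|^{-\theta}$ near $0$,
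the two conditions read $\theta>1/3$ and $\theta>1$.

The exponent $3$ comes from testing the differentiated equation with a tangential
vector field weighted by a Neumann function. The field is built one scale at a
time, and scale $t$ costs $\omega(t)^3$: two powers for the deviation of the
normal and one for the total curvature. For polytopes we confine the gradient to
a convex set that is invariant under finitely many projections. The
counterexamples are obtained by filling in a thin cusp-shaped part of a convex
valley.

\medskip
Section~\ref{sec:oc} contains the hypotheses and the optimality system.
Section~\ref{sec:lip} proves the regularity theorem, and Section~\ref{sec:sharp}
proves that its conditions are sharp.

\paragraph*{Notation.}
We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $\fint$ for mean values, $\nu$
for the outer unit normal, $\nabla_T$ for the tangential gradient and
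$t_+=\max\{t,0\}$. Polytopes are open, bounded and convex. A bounded function is
Dini continuous if its modulus of continuity $\theta$ satisfies
$\int_0^1\theta(t)\,dt/t<\infty$. For nondecreasing $\beta:(0,\infty)\to[0,8]$
put
\[
\Lambda[\beta](r)=\Big(1+\int_{\min\{r,1\}}^1\beta(t)\,\frac{dt}t\Big)^{1/2}.
\]
This function is nonincreasing and satisfies
\begin{equation}\label{slow}
\Lambda[\beta](r/s)^2\le\Lambda[\beta](r)^2+8\log s\qquad(s\ge1).
\end{equation}
The positive constants $C,c$ may change from line to line.

\section{Standing assumptions, existence of minimizers, and optimality
conditions}\label{sec:oc}

\subsection{Standing assumptions}\label{sec:ass}

\begin{enumerate}[label=(A\arabic*)]
\item $\Omega$ is a bounded Lipschitz domain, and $\Gamma$ is covered by finitely
many sets $\Psi_j(B^j)$. Here $B^j$ is a ball, $\Psi_j$ is a $C^1$ diffeomorphism
defined near $\overline{B^j}$ with Dini continuous derivative, and
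\[
\Psi_j(B^j\cap D^j)=\Psi_j(B^j)\cap\Omega
\]
for a bounded convex domain $D^j$. We call the $D^j$ the \emph{models}.

\item $Ay=-\operatorname{div}(a\nabla y)+a_0y$ and
$\partial_{\nu_A}y=a\nabla y\cdot\nu$. The matrix $a$ is symmetric, uniformly
positive definite and Dini continuous on $\overline\Omega$, and
$0\le a_0\in L^\infty(\Omega)\setminus\{0\}$.

\item $L,\ell,f$ are Carath\'eodory functions of class $C^1$ in $y$. They and
their $y$-derivatives are Lipschitz in $y$ on bounded intervals, uniformly in
$x$. Moreover $L,\ell\ge0$, $L(\cdot,0)$ and $\ell(\cdot,0)$ are integrable,
$f(\cdot,0)=0$ and $f_y\ge0$.

\item $\ell_y$ is Dini continuous on bounded subsets of $\Gamma\times\R$.

\item $g_i$ and $g_{iy}$ are Lipschitz in $(x,y)$ on bounded sets, and
$g_i(\cdot,0)=0$.

\item $\zeta_i\in C^{1,1}_{\rm loc}(\R)$, $\zeta_i(0)=0$ and $\inf|\zeta_i'|>0$.
The functions $h_i(x,y)=\zeta_i^{-1}(-g_i(x,y))$ satisfy $f_y-h_{1y}\ge0$ and
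$h_{2y}\le0$ for a.e.\ $x$ and all $y$.
\end{enumerate}

Every bounded convex domain satisfies (A1), with itself as model. A
$C^{1,\mathrm{Dini}}$ domain, and in particular a $C^{1,1}$ domain, satisfies it
with cubes as models. Since $h_{iy}=-g_{iy}/\zeta_i'(h_i)$, the inequalities in
(A6) are the sign condition of \cite{NTGH}. Thus the hypotheses of
\cite[Thm.~3.1]{NTGH} imply (A1)--(A6).

\subsection{The control-to-state operator and existence of minimizers}

Put $Z=L^p(\Omega)\times L^q(\Gamma)$. Let $c_1,c_2\ge0$ be bounded measurable
functions. By the Lax--Milgram lemma and \cite[Thm.~3.14]{Nit}, the problem
\begin{equation}\label{lin}
Aw+c_1w=u\ \text{ in }\Omega,\qquad\partial_{\nu_A}w+c_2w=v\ \text{ on }\Gamma
\end{equation}
has a bounded solution operator $Z\to H^1(\Omega)\cap C^{0,\alpha}(\overline\Omega)$
for some $\alpha>0$.

By \cite[Thm.~4.7]{T10}, \eqref{state} defines a map
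$S:Z\to H^1(\Omega)\cap C(\overline\Omega)$ that is bounded on bounded sets. The
implicit function theorem shows that $S$ is $C^1$ and that $S'(z)$ is the
solution operator of \eqref{lin} with $c_1=f_y(\cdot,S(z))$, $c_2=0$. The
H\"older estimate shows that weak convergence of controls implies uniform
convergence of states.

For $z=(z_1,z_2)=(u,v)$ put
\[
J(z)=I(S(z),z),\qquad \mathcal G_i(z)=z_i-h_i(\cdot,S(z)),\qquad
s_i=\sign\zeta_i'.
\]
Then $J:Z\to\R$ and $\mathcal G:Z\to Z$ are $C^1$, and \eqref{constr} is
equivalent to $s_i\mathcal G_i(z)\le0$, $i=1,2$. The feasible set contains $0$
and is weakly sequentially closed. Since $J$ is coercive and weakly sequentially
lower semicontinuous, (P) has a global minimizer.

\subsection{Optimality conditions for (P)}

Let $\vartheta_1(t)=\lambda_1t+\lambda_2|t|^{p-2}t$ and
$\vartheta_2(t)=\mu_1t+\mu_2|t|^{q-2}t$. These functions are increasing and
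locally Lipschitz, and their inverses are Lipschitz. The reformulation above, the
surjectivity argument below and the formula for the controls follow \cite{NTGH}.
We replace the $W^{1,k}$ theory used there by interpolation, which needs only a
Lipschitz boundary.

\begin{theorem}\label{thm:oc}
Assume \textup{(A1)--(A6)}, and let $\bar z=(\bar u,\bar v)$ be a local minimizer
of \textup{(P)} with state $\bar y$. There is a unique triple
$(\bar\phi,\psi_1,\psi_2)$ with $(\psi_1,\psi_2)\in Z^*$ such that
\begin{equation}\label{adj}
\begin{cases}
A\bar\phi+f_y(\cdot,\bar y)\bar\phi=L_y(\cdot,\bar y)+g_{1y}(\cdot,\bar y)\psi_1
 &\text{in }\Omega,\\
\partial_{\nu_A}\bar\phi=\ell_y(\cdot,\bar y)+g_{2y}(\cdot,\bar y)\psi_2
 &\text{on }\Gamma
\end{cases}
\end{equation}
holds in the sense of transposition and, for $i=1,2$,
\begin{equation}\label{kkt}
\vartheta_i(\bar z_i)+\bar\phi+\zeta_i'(\bar z_i)\psi_i=0,\qquad
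\psi_i\big(g_i(\cdot,\bar y)+\zeta_i(\bar z_i)\big)=0.
\end{equation}
With $\bar h_i=h_i(\cdot,\bar y)$ one has
\begin{equation}\label{proj}
\bar z_i=s_i\min\{s_i\vartheta_i^{-1}(-\bar\phi),\,s_i\bar h_i\},\qquad
\psi_i=\Big(-\frac{\bar\phi+\vartheta_i(\bar h_i)}{\zeta_i'(\bar h_i)}\Big)_+ .
\end{equation}
The functions $\bar y,\bar\phi,\bar u,\bar v,\psi_1,\psi_2$ are H\"older
continuous, and $\bar\phi\in H^1(\Omega)$ is a weak solution of \eqref{adj}.
\end{theorem}

\begin{proof}
We regard a pair of functions on $\Omega$ and $\Gamma$ as one function on
$\overline\Omega$, and write $L^s$ for the Lebesgue spaces of the measure
$dx+d\sigma$. The operator $T=S'(\bar z):Z\to L^\infty$ is symmetric with respect
to this measure. It therefore extends to a bounded operator $L^1\to Z^*$, and
this extension defines solutions by transposition.

Write $h_y=(h_{1y},h_{2y})(\cdot,\bar y)$, so that
$\mathcal G'(\bar z)z=z-h_yTz$. Given $z^0\in Z$, let $w$ solve \eqref{lin} with
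data $z^0$, $c_1=f_y-h_{1y}$ and $c_2=-h_{2y}$. Then $z=z^0+h_yw$ satisfies
$Tz=w$ and $\mathcal G'(\bar z)z=z^0$. Hence $\mathcal G'(\bar z)$ is onto. The
multiplier rule \cite{ZK} gives $e\in Z^*$ with
\begin{equation}\label{mult}
J'(\bar z)+\mathcal G'(\bar z)^*e=0,\qquad s_ie_i\ge0,\qquad
e_i(\bar z_i-\bar h_i)=0.
\end{equation}
Put $\bar\phi=T\big((L_y,\ell_y)-h_ye\big)$ and $\psi_i=e_i/\zeta_i'(\bar h_i)$.
Then $-h_{iy}e_i=g_{iy}\psi_i$, and the first equation in \eqref{mult} reads
$\vartheta_i(\bar z_i)+\bar\phi+e_i=0$. This gives \eqref{adj} and \eqref{kkt}.
Conversely, \eqref{adj} and \eqref{kkt} imply that first equation for
$e_i=\zeta_i'(\bar h_i)\psi_i$. As $\mathcal G'(\bar z)^*$ is injective, the
triple is unique. Distinguishing the cases $e_i=0$ and $\bar z_i=\bar h_i$ gives
\eqref{proj}.

In particular $|e|\le|\bar\phi|+C$. Let $k=\max\{p,q\}$. Since $T$ maps
$L^k\to L^\infty$ and $L^1\to L^{k/(k-1)}$, the Riesz--Thorin theorem shows that
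it maps $L^s\to L^t$ whenever $1\le s\le k$ and $1/t=1/s-1/k$. After finitely
many steps, $\bar\phi$ and $e$ are bounded. Thus $\bar\phi$ is a H\"older
continuous weak solution, and \eqref{proj} gives the remaining assertions.
\end{proof}

\section{Lipschitz continuity of minimizers and multipliers}\label{sec:lip}

For a bounded convex domain $D$, let $\omega_D(t)$ be the supremum of
$|\nu-\nu'|$ over the outer unit normals $\nu,\nu'$ of supporting hyperplanes at
points $x,x'\in\partial D$ with $|x-x'|\le t$. Put
\[
\Lambda_D=\begin{cases}
1&\text{if $N=2$ or $D$ is a polytope},\\
\Lambda[\omega_D^3]&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A6)} and put $\Lambda=\max_j\Lambda_{D^j}$. For every local
minimizer of \textup{(P)}, each of the functions $z=\bar y,\bar\phi,\bar u,\psi_1$
on $\overline\Omega$ and $z=\bar v,\psi_2$ on $\Gamma$ satisfies
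\begin{equation}\label{modulus}
|z(x)-z(x')|\le C\,|x-x'|\,\Lambda(|x-x'|).
\end{equation}
In particular, all six functions are Lipschitz continuous if $N=2$, or if each
model $D^j$ is a polytope or satisfies $\int_0^1\omega_{D^j}(t)^3\,dt/t<\infty$.
\end{theorem}

The proof rests on four lemmas about the model problem
\begin{equation}\label{model}
-\Delta w+w=0\ \text{ in }D,\qquad
\partial_\nu w=\gamma(\nu)\ \text{ on }\partial D,
\end{equation}
and on a perturbation lemma. Here $D$ is convex with $B_\rho\subset D\subset B_R$
and $R\ge1$. The function $\gamma\in C^\infty(\R^N\setminus\{0\})$ is positively
homogeneous of degree one, with $|\gamma|+|\nabla\gamma|+|\nabla^2\gamma|\le K$
on the unit sphere. Data of this form arise because a change of variables
multiplies the surface measure by a function of the normal. In
Lemmas~\ref{lem:basic}--\ref{lem:model}, constants depend only on $N,\rho,R,K$
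unless stated otherwise.

For $x_0\in\overline D$ write $D_t=D\cap B_t(x_0)$. Convexity gives
$x\cdot\nu\ge\rho$ on $\partial D$ and, for $0<t\le8R$,
\[
|D_t|\ge ct^N,\qquad \sigma(\partial D\cap B_t(x_0))\le Ct^{N-1}.
\]
The divergence theorem applied to $\eta^2x$ gives, for the same $t$,
\begin{equation}\label{trace}
\int_{\partial D}\eta^2\le C\int_D\big(t|\nabla\eta|^2+t^{-1}\eta^2\big).
\end{equation}

If $\partial D$ is smooth, let $W=\nabla_T\nu$ be the shape operator, extended by
$W\nu=0$. It is symmetric and nonnegative. Put $H=\operatorname{tr}W$ and
$W[\xi]=W\xi\cdot\xi\le H|\xi|^2$. Reilly's identity (\cite{Rei}, see also
\cite[Thm.~3.1.1.1]{Gr}) states that, for $z\in C^\infty(\overline D)$,
\begin{equation}\label{reilly}
\int_D|\nabla^2z|^2+\int_{\partial D}\big(W[\nabla z]+H(\partial_\nu z)^2\big)
=\int_D(\Delta z)^2+2\int_{\partial D}\nabla z\cdot\nabla_T\partial_\nu z .
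\end{equation}
Finally put $U=\nabla w$ and $\bn=\nabla\gamma(\nu)$. Then
$\bn\cdot\nu=\gamma(\nu)$ and $\nabla_T(\gamma(\nu))=W\bn$.

\begin{lemma}\label{lem:basic}
Let $\partial D$ be smooth.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t\le8R$, $|\nu_0|=1$ and $|\nu-\nu_0|\le\beta$ on
$\partial D\cap B_{2t}(x_0)$, then
$\int_{\partial D\cap B_t(x_0)}H\le C\beta t^{N-2}$.
\item $\|w\|_{L^\infty(D)}+\|w\|_{H^2(D)}\le C$.
\item $\partial_\nu U\cdot V=-W(U-\bn)\cdot V$ for every vector $V$ tangent to
$\partial D$. For $V\in H^1(D)^N$ with $V\cdot\nu=0$ on $\partial D$,
\begin{equation}\label{diffeq}
\int_D(\nabla U:\nabla V+U\cdot V)+\int_{\partial D}W(U-\bn)\cdot V=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the first variation formula
$\int_{\partial D}H\,X\cdot\nu=\int_{\partial D}\operatorname{div}_TX$. Let
$0\le\chi\le1$ be supported in $B_{2t}(x_0)$, with $\chi=1$ on $B_t(x_0)$ and
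$|\nabla\chi|\le C/t$. If $\beta\le1$, take $X=\chi\nu_0$. On the support of
$\chi$ we have $\nu_0\cdot\nu\ge1/2$, and the tangential part of $\nu_0$ has
length at most $\beta$. If $\beta>1$, take $X=\chi x$ and use $x\cdot\nu\ge\rho$.

(ii) The comparison principle gives $|w|\le K(|x|^2+2N)/(2\rho)$. Testing
\eqref{model} with $w$ then bounds the $H^1$ norm. By \eqref{reilly}, the
inequality $2W\bn\cdot U\le W[U]+W[\bn]$ and (i),
\[
\int_D|\nabla^2w|^2\le\int_Dw^2+\int_{\partial D}W[\bn]\le C.
\]

(iii) Differentiate $U\cdot\nu=\gamma(\nu)$ along $V$ and use the symmetry of
$\nabla U$. Then multiply $-\Delta U+U=0$ by $V$ and integrate by parts.
\end{proof}

The next lemma is the source of the cubic condition.

\begin{lemma}\label{lem:cubic}
Let $N\ge3$ and let $\partial D$ be smooth. For $x_0\in\overline D$ and
$0<r\le1$,
\[
\fint_{D_r}|\nabla w|^2\le C\Big(1+\int_r^1\omega_D(t)^3\,\frac{dt}t\Big).
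\]
\end{lemma}

\begin{proof}
Let $\nu_0$ be the normal at a point of $\partial D$ nearest to $x_0$. Put
\[
\bn_0=\nabla\gamma(\nu_0),\qquad\bfm=\bn-\bn_0,\qquad
\gamma_0=\gamma(\nu)-\bn_0\cdot\nu .
\]
The function $\xi\mapsto\gamma(\xi)-\bn_0\cdot\xi$ and its gradient vanish at
$\nu_0$. Hence
\begin{equation}\label{taylor}
|\bfm|\le C|\nu-\nu_0|,\qquad|\gamma_0|\le C|\nu-\nu_0|^2,\qquad
\nabla_T\gamma_0=W\bfm .
\end{equation}

Let $t_j=2^jr$ for $0\le j\le j_*$, where $j_*$ is the first index with
$t_{j_*}\ge2R$. Put $\beta_j=\omega_D(8t_j)\le2$. Then $|\nu-\nu_0|\le\beta_j$ on
$\partial D\cap B_{4t_j}(x_0)$. Let $\mathcal A_0=B_{4r}(x_0)$ and
$\mathcal A_j=\{t_j/4<|x-x_0|<4t_j\}$ for $j\ge1$. Choose a smooth partition of
unity $(\chi_j)$ on $\overline D$ with
$\operatorname{supp}\chi_j\subset\mathcal A_j\cap B_{2t_j}(x_0)$. Choose also
cutoffs $\tilde\chi_j\in C_c^\infty(\mathcal A_j)$ equal to $1$ on
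$\operatorname{supp}\chi_j$. These functions can be taken with values in $[0,1]$
and gradients bounded by $C/t_j$. By \eqref{taylor} and
Lemma~\ref{lem:basic}(i),
\begin{equation}\label{three}
\int_{\partial D}\chi_jW[\bfm]\le C\beta_j^3t_j^{N-2}.
\end{equation}

\emph{Step 1: a vector field with normal component $\gamma_0$.}
Fix $j$ and omit it from $t_j,\beta_j,\chi_j$. Let $z\in C^\infty(\overline D)$
solve
\[
-\Delta z+t^{-2}z=0\ \text{ in }D,\qquad
\partial_\nu z=\chi\gamma_0\ \text{ on }\partial D .
\]
We have $\|\chi\gamma_0\|_{L^2(\partial D)}\le C\beta^2t^{(N-1)/2}$. Testing with
$z$ and using \eqref{trace}, we find
\begin{equation}\label{energy}
\int_D\big(|\nabla z|^2+t^{-2}z^2\big)\le C\beta^4t^N .
\end{equation}
In particular $\int_D(\Delta z)^2\le C\beta^4t^{N-2}$. In \eqref{reilly} we have
$\nabla_T\partial_\nu z=\chi W\bfm+\gamma_0\nabla_T\chi$. The first part satisfies
$2\chi W\bfm\cdot\nabla z\le\frac12W[\nabla z]+2\chi W[\bfm]$. For the second,
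\eqref{trace} applied to $\nabla z$ and \eqref{energy} give
\begin{align*}
2\int_{\partial D}|\gamma_0||\nabla\chi||\nabla z|
&\le C\beta^2t^{(N-3)/2}\Big(t\int_D|\nabla^2z|^2+\beta^4t^{N-1}\Big)^{1/2}\\
&\le\frac12\int_D|\nabla^2z|^2+C\beta^4t^{N-2}.
\end{align*}
Together with \eqref{three}, this yields
$\int_D|\nabla^2z|^2+\int_{\partial D}W[\nabla z]\le C\beta^3t^{N-2}$. Thus
$X_j=\tilde\chi_j\nabla z$ satisfies $X_j\cdot\nu=\chi_j\gamma_0$ and
\begin{equation}\label{Xj}
\int_D\big(|X_j|^2+|\nabla X_j|^2\big)+\int_{\partial D}W[X_j]
\le C\beta_j^3t_j^{N-2}.
\end{equation}
The sum $X=\sum_jX_j$ has $X\cdot\nu=\gamma_0$.

\emph{Step 2: the weight.}
Let $G$ solve $-\Delta G+G=|D_r|^{-1}\mathbf 1_{D_r}$ with $\partial_\nu G=0$.
Then $G\in C^1(\overline D)$, $G>0$ on $\overline D$ and $\int_DG=1$. By Li and
Yau \cite[Sec.~3]{LY}, the Neumann heat kernel of a smooth bounded convex domain
at time $s$ is at most
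\[
C(N)\,|D\cap B_{\sqrt s}(x)|^{-1/2}\,|D\cap B_{\sqrt s}(x')|^{-1/2}
\,e^{-|x-x'|^2/(5s)}.
\]
Integration against $e^{-s}ds$ bounds the kernel of $(1-\Delta)^{-1}$ by
$C|x-x'|^{2-N}$. Hence $G(x)\le C(r+|x-x_0|)^{2-N}$, and
\begin{equation}\label{Gbound}
G\le Ct_j^{2-N}\quad\text{on }\overline D\cap\mathcal A_j .
\end{equation}
Testing $-\Delta G+G\ge0$ with $\eta^2/G$ gives the Hardy inequality
\begin{equation}\label{hardy}
\int_D\frac{|\nabla G|^2}{G^2}\eta^2\le\int_D\big(4|\nabla\eta|^2+2\eta^2\big)
\qquad(\eta\in C^1(\overline D)).
\end{equation}

\emph{Step 3: the estimate.}
Put $Y=U-\bn_0$. Since $Y\cdot\nu=\gamma_0$, the field $V=G(Y-X)$ is admissible in
\eqref{diffeq}. The equation for $G$, tested with $|Y|^2/2$, gives
\[
\int_D\nabla U:\nabla(GY)=\int_DG|\nabla Y|^2+\frac12\fint_{D_r}|Y|^2
-\frac12\int_DG|Y|^2 .
\]
For the other terms we complete squares:
\begin{align*}
-\nabla U:\nabla(GX)&\ge-G|\nabla Y|^2-\tfrac12G|\nabla X|^2
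 -\tfrac12G^{-1}|\nabla G|^2|X|^2,\\
U\cdot(Y-X)&\ge\tfrac12\big(|Y|^2-|\bn_0|^2-|X|^2\big),\\
W(U-\bn)\cdot(Y-X)&=W(Y-\bfm)\cdot(Y-X)\ge-\tfrac12\big(W[X]+W[\bfm]\big).
\end{align*}
The integrals of $G|\nabla Y|^2$ and $G|Y|^2$ cancel, and we are left with
\begin{align*}
\fint_{D_r}|Y|^2\le|\bn_0|^2
&+\int_DG\Big(|X|^2+|\nabla X|^2+\frac{|\nabla G|^2}{G^2}|X|^2\Big)\\
&+\int_{\partial D}G\big(W[X]+W[\bfm]\big).
\end{align*}
The sets $\mathcal A_j$ have bounded overlap. Apply \eqref{Gbound} on each of
them, then \eqref{hardy} to the components of $X_j$, and finally \eqref{three} and
\eqref{Xj}. The right-hand side is then at most $C(1+\sum_j\beta_j^3)$. Since
$\omega_D$ is nondecreasing and bounded, the lemma follows.
\end{proof}

In the plane a maximum principle gives more.

\begin{lemma}\label{lem:plane}
If $N=2$ and $\partial D$ is smooth, then $|\nabla w|\le C$ in $D$.
\end{lemma}

\begin{proof}
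Let $C_0>0$ bound both $|\gamma(\nu)w|$ and $R|\gamma(\nu)|$ on $\partial D$. Put
$\lambda=2C_0/\rho$ and $P=\frac12|U|^2-\frac\lambda2|x|^2$. It suffices to bound
$|U|$ at a maximum point of $P$. At an interior maximum,
$0\ge\Delta P\ge|U|^2-2\lambda$.

At a boundary maximum write $U=\gamma\nu+\mu\tau$, where $\tau$ is a unit tangent
and $\gamma=\gamma(\nu)$. We may assume $|\mu|>K$. Let subscripts denote entries
of $\nabla^2w$ in the basis $\nu,\tau$. Lemma~\ref{lem:basic}(iii) gives
$w_{\nu\tau}=-H(\mu-\bn\cdot\tau)$, so $w_{\nu\tau}/\mu\le0$. Moreover,
\begin{align*}
0&=\partial_\tau P=\gamma w_{\nu\tau}+\mu w_{\tau\tau}-\lambda x\cdot\tau,\\
0&\le\partial_\nu P=\gamma(w-w_{\tau\tau})+\mu w_{\nu\tau}-\lambda x\cdot\nu .
\end{align*}
Eliminating $w_{\tau\tau}$, we obtain
\[
0\le\gamma w-\frac{\lambda\gamma\,x\cdot\tau}\mu
+|U|^2\frac{w_{\nu\tau}}\mu-\lambda x\cdot\nu
\le C_0+\frac{\lambda C_0}{|\mu|}-2C_0 .
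\]
Hence $|\mu|\le\lambda$.
\end{proof}

For a polytope $D$ with facet normals $\nu_1,\dots,\nu_n$, let $\mathcal E$ be the
family of subspaces spanned by subsets of these normals, including $\{0\}$. Put
\[
\delta(D)=\min\{\dist(\nu_i,E):E\in\mathcal E,\ \nu_i\notin E\}>0.
\]

\begin{lemma}\label{lem:model}
Let $D$ be convex with $B_\rho\subset D\subset B_R$, not necessarily smooth. Then
$|w|\le C$, and
\[
\fint_{D_r}|\nabla w|^2\le C\Lambda_D(r)^2\qquad(x_0\in\overline D,\ 0<r\le1).
\]
If $D$ is a polytope, $C$ may also depend on a lower bound for $\delta(D)$.
\end{lemma}

\begin{proof}
Take smooth convex domains $D^{(l)}\supset D$ converging to $D$ in the Hausdorff
distance, and let $w_l$ be the corresponding solutions. By
Lemma~\ref{lem:basic}(ii), a subsequence converges weakly in $H^2(D)$. The weak
continuity of support measures \cite[Sec.~4.2]{Sch} gives
$\int_{\partial D^{(l)}}\gamma(\nu)\eta\to\int_{\partial D}\gamma(\nu)\eta$ for
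continuous $\eta$. Also $|D^{(l)}\setminus D|\to0$. So the limit is $w$, and
therefore $w\in H^2(D)$ and $|w|\le C$. Limits of supporting hyperplanes are
supporting hyperplanes, so $\limsup_l\omega_{D^{(l)}}(t)\le\omega_D(t)$. By weak
lower semicontinuity and Fatou's lemma, the bounds of Lemmas~\ref{lem:cubic} and
\ref{lem:plane} pass to the limit.

It remains to treat a polytope. Let $\pi_i$ be the orthogonal projection onto the
hyperplane $\Pi_i=\{\xi:\xi\cdot\nu_i=\gamma(\nu_i)\}$. We need a compact convex
set that contains $0$ and is invariant under every $\pi_i$. Its existence follows
from the boundedness of iterated projections \cite{ADW,Mes}. We give a
construction because we need a bound in terms of $\delta=\delta(D)$. Put $c_0=0$,
$c_{j+1}=c_j+1+\delta^{-2}(K+\sqrt{c_j})^2$, and
\[
Q(\xi)=\max_{E\in\mathcal E}\{\dist(\xi,E)^2+c_{\dim E}\},\qquad
\mathcal K=\{Q\le c_N\}.
\]
The set $\mathcal K$ is closed and convex, and
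$0\in\mathcal K\subset\overline B_{\sqrt{c_N}}$.

Let $\xi\in\Pi_i$, let $E$ attain the maximum, and put $j=\dim E$. Comparison with
the subspace $\{0\}$ shows that the projection of $\xi$ onto $E$ has length at
most $\sqrt{c_j}$. If $\nu_i\notin E$, then
\[
\dist(\xi,E)^2-\dist(\xi,E+\R\nu_i)^2\le\delta^{-2}(K+\sqrt{c_j})^2<c_{j+1}-c_j,
\]
which contradicts maximality. So $\nu_i\in E$. For arbitrary $\xi$ the vector
$\pi_i\xi-\xi$ is parallel to $\nu_i$, and it follows that
$Q(\pi_i\xi)\le Q(\xi)$. Thus $\pi_i\mathcal K\subset\mathcal K$.

Let $\pi$ be the nearest point map onto $\mathcal K$. If $\xi\in\Pi_i$, then
$\pi_i\pi\xi\in\mathcal K$ is at least as close to $\xi$ as $\pi\xi$ is. Hence
$\pi\xi\in\Pi_i$. Since $U\in\Pi_i$ on the $i$-th facet, the field
$V=U-\pi U\in H^1(D)^N$ satisfies $V\cdot\nu=0$.

Identity \eqref{diffeq} holds on $D$ with $W=0$. Indeed, $w$ is smooth up to the
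relative interiors of the facets, so the identity holds for tangential fields that
vanish near the lower-dimensional faces. These faces have codimension at least
two. There are therefore cutoffs with values in $[0,1]$ that vanish near them,
tend to $1$ a.e., and have gradients tending to $0$ in $L^2(D)$. As $U\in H^1$,
the identity extends to bounded tangential $H^1$ fields. It extends to $V$ through
the truncations $V/\max\{1,|V|/l\}$, $l\to\infty$.

Now $\nabla U:\nabla V\ge0$ because $\pi$ is $1$-Lipschitz, and
$U\cdot V\ge|V|^2$ because $0\in\mathcal K$. Hence $V=0$, which gives
$|\nabla w|\le\sqrt{c_N}$.
\end{proof}

To pass to variable coefficients we sum the differences of successive harmonic
replacements, as in Wang's proof of the Schauder estimates \cite{Wang}. This needs
only a Lipschitz estimate for the frozen homogeneous problem. If $h\in H^1(D_t)$
is harmonic with zero weak Neumann data on $\partial D\cap B_t(x_0)$, and $t\le1$,
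then
\begin{equation}\label{BL}
\sup_{D_{t/2}}|\nabla h|^2\le C(N,\rho,R)\fint_{D_t}|\nabla h|^2 .
\end{equation}
For balls centred on $\partial D$ with radii in the ratio $1:4$, this is
\cite[Thm.~1.1]{BL} with $p=2$. The stated form follows by covering and the
interior estimate.

\begin{lemma}\label{lem:var}
Assume \textup{(A1)} and \textup{(A2)}. Let $y\in H^1(\Omega)$ be a weak solution
of $-\operatorname{div}(a\nabla y)=F$ in $\Omega$ and $a\nabla y\cdot\nu=g$ on
$\Gamma$, where $F\in L^\infty(\Omega)$ and $g$ is Dini continuous. Then $y$
satisfies \eqref{modulus}.
\end{lemma}

\begin{proof}
We work in one chart $(\Psi,B,D)$. Interior balls $B$ are included by taking
$\Psi$ to be the identity and $D$ a cube containing $\overline B$. Keep the name
$y$ for $y\circ\Psi$. Then
\begin{equation}\label{chart}
\int_D\tilde a\nabla y\cdot\nabla\eta
=\int_D\tilde F\eta+\int_{\partial D}\tilde g\,|M\nu|\,\eta
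\qquad(\eta\in C_c^\infty(B)),
\end{equation}
where $M=|\det\nabla\Psi|(\nabla\Psi)^{-\top}$. The function $\tilde F$ is
bounded, $\tilde a,\tilde g,M$ are Dini continuous, and $\tilde a$ is symmetric
and uniformly positive definite. Let $B'$ be a smaller concentric ball. We claim
that, for small $r$ and uniformly in $x_0\in\overline D\cap B'$,
\begin{equation}\label{morrey}
\fint_{D_r}|\nabla y|^2\le C\Lambda_D(r)^2 .
\end{equation}

Fix $x_0$. After the linear change of variables $\tilde a(x_0)^{-1/2}$ and
division by its Jacobian, the equation keeps the form \eqref{chart} and
$\tilde a(x_0)$ is the identity. These linear maps and their inverses are bounded
uniformly in $x_0$. They change $\rho$, $R$ and $\delta(D)$ by bounded factors,
and the new $\omega_D(t)$ is at most $C\omega_D(Ct)$. By \eqref{slow} it suffices
to prove \eqref{morrey} in the new variables.

Choose $r_0\le\min\{1,\rho/4\}$, independent of $x_0$, such that $B_{r_0}(x_0)$
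lies in the chart. If this ball misses $\partial D$, put $\gamma=0$. Otherwise let
$\bar x\in\partial D$ be nearest to $x_0$ and put
$\gamma(\xi)=\tilde g(\bar x)|M(\bar x)\xi|$. Let $w$ solve \eqref{model}. For
$\eta\in C_c^\infty(B_{r_0}(x_0))$, the function $z=y-w$ satisfies
\begin{align}
\int_D\nabla z\cdot\nabla\eta
={}&\int_D\big((\mathrm{Id}-\tilde a)\nabla y\cdot\nabla\eta
+(\tilde F+w)\eta\big)\notag\\
&+\int_{\partial D}\big(\tilde g|M\nu|-\gamma(\nu)\big)\eta .\label{zeq}
\end{align}
On $B_t(x_0)$, both $|\mathrm{Id}-\tilde a|$ and $|\tilde g|M\nu|-\gamma(\nu)|$
are at most $\theta(t)$, where $\theta(t)\ge t$ is a Dini modulus independent of
$x_0$.

Put $r_k=2^{-k}r_0$ and $[V]_k=(\fint_{D_{r_k}}|V|^2)^{1/2}$. Let $\mathcal V_k$
be the closure in $H^1(D)$ of the restrictions of functions in
$C_c^\infty(B_{r_k}(x_0))$. For $\eta\in\mathcal V_k$,
\[
\|\eta\|_{L^2(D)}\le Cr_k\|\nabla\eta\|_{L^2(D)},\qquad
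\|\eta\|_{L^2(\partial D)}\le Cr_k^{1/2}\|\nabla\eta\|_{L^2(D)}.
\]
The first inequality is clear if $|x_0|<\rho/2$, since the ball then lies in $D$.
Otherwise integrate along the segments from $x\in D_{r_k}$ to $x-x_0\in B_\rho$.
The second inequality follows from the first and \eqref{trace}.

Define $z_k\in\mathcal V_k$ by $\int_D\nabla(z-z_k)\cdot\nabla\eta=0$ for all
$\eta\in\mathcal V_k$. Testing \eqref{zeq} with $z_k$ gives
\[
[\nabla z_k]_k\le C\theta(r_k)b_k,\qquad b_k:=1+[\nabla y]_k .
\]
Estimate \eqref{BL} applies to $z-z_0$ on $D_{r_0}$ and to $z_k-z_{k+1}$ on
$D_{r_{k+1}}$. From the decomposition
\[
y=w+z_n+(z-z_0)+\sum_{k<n}(z_k-z_{k+1})\quad\text{on }D_{r_{n+1}}
\]
and Lemma~\ref{lem:model}, we obtain
\[
b_{n+1}\le C\Lambda_D(r_{n+1})+C\sum_{k\le n}\theta(r_k)b_k .
\]
Here $b_0\le C$, $\sum_k\theta(r_k)<\infty$, and $\Lambda_D(r_n)$ is nondecreasing
in $n$. The discrete Gronwall inequality gives $b_n\le C\Lambda_D(r_n)$, which
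proves \eqref{morrey}.

The sets $D_r$ are convex, so Poincar\'e's inequality holds on them with constant
$Cr$. Comparing mean values on dyadic balls, we get for nearby points $x,x'$ with
$r=|x-x'|$
\[
|y(x)-y(x')|\le C\sum_{k\ge0}2^{-k}r\,\Lambda_D(2^{-k}r)\le Cr\Lambda_D(r),
\]
where the last step uses \eqref{slow}. Again by \eqref{slow}, the bi-Lipschitz map
$\Psi$ preserves this modulus up to a constant. A finite covering of
$\overline\Omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:oc}, the six functions are H\"older continuous. Hence $\bar v$
and $\ell_y(\cdot,\bar y)+g_{2y}(\cdot,\bar y)\psi_2$ are Dini continuous. Here we
use that $\theta(Ct^\alpha)$ is a Dini modulus whenever $\theta$ is. After moving
the zero-order terms to the right-hand side, Lemma~\ref{lem:var} applies to
\eqref{state} and \eqref{adj}. So $\bar y$ and $\bar\phi$ satisfy
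\eqref{modulus}. By \eqref{proj}, the other four functions depend on
$(x,\bar y(x),\bar\phi(x))$ through maps that are Lipschitz on bounded sets. Since
$\Lambda\ge1$, they satisfy \eqref{modulus} as well.
\end{proof}

\section{Sharpness of the conditions on the domain}\label{sec:sharp}

In this section $\omega:[0,\infty)\to[0,1]$ is continuous, concave and
nondecreasing, with $\omega(0)=0$ and $\omega\not\equiv0$. Then $\omega$ is
subadditive and $\omega(t)/t$ is nonincreasing. By a \emph{$C^{1,\omega}$
polytope} we mean a domain with charts as in (A1) whose models are polytopes,
where $\nabla\Psi_j$ is required to have modulus $C\omega$ instead of a Dini
modulus. We say that a bounded convex domain has the \emph{Lipschitz property} if
the six functions in Theorem~\ref{thm:main} are Lipschitz for every problem (P) on
it satisfying (A2)--(A6) and every local minimizer.

\begin{theorem}\label{thm:sharp}
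Let $N\ge3$ and let $\omega$ be as above.
\begin{enumerate}[label=\textup{(\roman*)}]
\item All bounded convex $C^{1,\omega}$ domains have the Lipschitz property if and
only if $\int_0^1\omega(t)^3\,dt/t<\infty$.
\item All convex $C^{1,\omega}$ polytopes have the Lipschitz property if and only
if $\int_0^1\omega(t)\,dt/t<\infty$.
\end{enumerate}
More precisely, let $m=3$ in case \textup{(i)} and $m=1$ in case \textup{(ii)},
and suppose that $\int_0^1\omega(t)^m\,dt/t=\infty$. Then the class in question
contains a domain with $0\in\Gamma$, carrying a strictly convex problem
\textup{(P)} with smooth data that satisfy \textup{(A2)--(A6)}, such that
\begin{equation}\label{lower}
\limsup_{\Gamma\ni x\to0}\frac{|z(x)-z(0)|}{|x|\,\Lambda[\omega^m](|x|)}>0
\end{equation}
for each $z\in\{\bar y,\bar\phi,\bar u,\bar v,\psi_1,\psi_2\}$.
\end{theorem}

For $m=3$, \eqref{lower} matches \eqref{modulus}. For $m=1$ we use it only to
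disprove Lipschitz continuity, and we do not claim a matching upper bound.

One construction serves both cases. Fix $m\in\{1,3\}$ with divergent integral, and
put $\varepsilon=(3-m)/2\in\{0,1\}$ and $\Lambda=\Lambda[\omega^m]$. Then
$\Lambda(0+)=\infty$, the function $t\Lambda(t)$ is increasing, and for $r\le1$
\begin{equation}\label{Lam}
\int_r^1\frac{\omega^m}{\Lambda}\,\frac{dt}t=2(\Lambda(r)-1),\qquad
\int_0^1\frac{\omega^m}{\Lambda^3}\,\frac{dt}t=2 .
\end{equation}
Let $\kappa=\omega^{(m-1)/2}/\Lambda$ on $(0,\infty)$ and $\kappa=0$ on
$(-\infty,0]$. This function is continuous and nondecreasing, with $\kappa\le1$
and $(\log\kappa)'(s)\le2/s$ for a.e.\ $s>0$. Put
\[
k(s)=\int_0^s\kappa,\qquad\Phi(s)=\int_0^s\omega,\qquad
b(x_1,x_2)=\max_{|\tau|\le1}\Big\{\tau x_1+\frac{1-\tau^2}2k(x_2)\Big\}.
\]
These functions are convex, and $cs\kappa(s)\le k(s)\le s\kappa(s)$ for $s>0$. On
the cusp $\Sigma=\{|x_1|<k(x_2)\}$ we have $b=(x_1^2+k^2)/(2k)$. Elsewhere
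$b=|x_1|$. Define
\begin{gather*}
\varphi(x_1,x_2)=\varepsilon|x_1|+\Phi(b(x_1,x_2)),\\
\Omega=\{x\in\R^N:\ x_N>\varphi(x_1,x_2)+(|x|^2-1)_+^2\}.
\end{gather*}
This is a bounded convex domain containing $e_N/2$. It lies in $\{x_N>0\}$, has
$0\in\Gamma$, and coincides in $B_1$ with the region above the graph of $\varphi$.

\begin{lemma}\label{lem:domain}
If $m=3$, then $\Omega$ is of class $C^{1,\omega}$. If $m=1$, then $\Omega$ is a
$C^{1,\omega}$ polytope.
\end{lemma}

\begin{proof}
Let $d=\max\{|x_1|,k(x_2)\}$. Both $b$ and $d$ are $1$-Lipschitz, and
$d/2\le b\le d$. Where $d=0$, the gradient of $\Phi\circ b$ vanishes. Where $d>0$,
\begin{equation}\label{gradb}
\nabla(\Phi\circ b)=\omega(b)\nabla b,\qquad
\nabla b=\Big(\tau,\frac{1-\tau^2}2\kappa(x_2)\Big),\qquad\tau=\frac{x_1}d .
\end{equation}
On $\{d>0\}$ the field $\nabla b$ is locally Lipschitz with $|\nabla^2b|\le C/d$.
Indeed, it is locally constant outside $\overline\Sigma$, while on $\Sigma$ we
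have $d=k(x_2)\le x_2$ and $\kappa'(x_2)\le2/x_2$.

Consider two points at distance $t$. If $d\le2t$ at both, then both gradients of
$\Phi\circ b$ are at most $C\omega(t)$. If $d=d_0>2t$ at one of them, then
$d\ge d_0/2$ on the segment joining them. The gradients then differ by at most
$C\omega(t)+C\omega(d_0)t/d_0\le C\omega(t)$. So the convex function
\[
\mathcal F=\Phi\circ b-x_N+(|x|^2-1)_+^2
\]
is locally $C^{1,\omega}$.

A convex $C^1$ function that takes a negative value has nonzero gradient on its
zero set. This settles the case $m=3$, where $\Omega=\{\mathcal F<0\}$. For $m=1$
we have $\Omega=\{\mathcal F+x_1<0\}\cap\{\mathcal F-x_1<0\}$, and the same remark
applies to both defining functions. Where both vanish, $\mathcal F=x_1=0$. There
$\nabla\mathcal F\ne0$, and $\partial_1\mathcal F=0$ because $\mathcal F$ is even
in $x_1$. Thus $\nabla\mathcal F\pm e_1$ are linearly independent. At each
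boundary point we can therefore complete the vanishing defining functions to
$C^{1,\omega}$ coordinates, in which $\Omega$ is locally a cube.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $z\in H^1(\Omega)$ solve $-\Delta z=F$ in $\Omega$ and $\partial_\nu z=g$ on
$\Gamma$. If $F$ is bounded, $g$ is H\"older continuous and $g(0)\ne0$, then
\eqref{lower} holds.
\end{lemma}

\begin{proof}
The function $z$ is continuous, and we may assume $z(0)=0$. Suppose that
\eqref{lower} fails. Then
\begin{equation}\label{contra}
|z(x)|\le\theta(|x|)\,|x|\,\Lambda(|x|)\qquad(x\in\Gamma),
\end{equation}
with $\theta$ bounded and nondecreasing and $\theta(0+)=0$. All limits below refer
to $r\to0$. We apply Green's identity
\begin{equation}\label{green}
\int_\Omega F\eta+\int_\Gamma g\eta
=-\int_\Omega z\Delta\eta+\int_\Gamma z\,\partial_\nu\eta
\end{equation}
to two test functions $\eta\in C^1(\R^N)\cap H^2_{\rm loc}(\R^N)$.

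\emph{Step 1: an interior bound.}
Put $\varrho_0=r^{-N}(\sign z)\mathbf 1_{\Omega\cap B_r}$ and
\[
\varrho=\varrho_0-2\varrho_0(\cdot+2re_N)+\varrho_0(\cdot+4re_N).
\]
Then $\varrho=\varrho_0$ in $\Omega$, and the moments of $\varrho$ of orders zero
and one vanish. Its Newtonian potential $\eta$ therefore satisfies
\[
|\eta|\le Cr^2(r+|x|)^{-N},\qquad|\nabla\eta|\le Cr^2(r+|x|)^{-N-1}.
\]
Since $|x|\Lambda(|x|)\le(r+|x|)\Lambda(r)$, \eqref{contra} and \eqref{green} give
\begin{equation}\label{interior}
r^{-N}\int_{\Omega\cap B_r}|z|
\le Cr+Cr\Lambda(r)\int_\Gamma\frac{r\,\theta(|x|)}{(r+|x|)^N}\,d\sigma
=o(r\Lambda(r)).
\end{equation}

\emph{Step 2: testing with a dipole.}
From now on let $\eta=x_2\,\xi(|x|)$ with $\xi(t)=\chi_r(t)t^{-N}$. Here
$0\le\chi_r\le1$ is smooth, is supported in $[r,3/4]$, equals $1$ on $[2r,1/2]$,
and satisfies $|\chi_r^{(j)}(t)|\le Ct^{-j}$ for $j=1,2$. The integrals
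$\int_\Omega F\eta$ and $\int_\Gamma(g-g(0))\eta$ are bounded. As $x_2|x|^{-N}$ is
harmonic, \eqref{interior} gives $\int_\Omega z\Delta\eta=o(\Lambda(r))$.

On $\Gamma$ we have $x\cdot\nu\ge0$ and
\[
|\partial_\nu\eta|\le|\nu\cdot e_2|\,|x|^{-N}+C(x\cdot\nu)\,|x|^{-N-1}.
\]
The derivative $\partial_2\varphi$ vanishes outside $\Sigma$. By \eqref{gradb},
for $t\le1$,
\[
\int_{\Gamma\cap B_t}|\nu\cdot e_2|\le Ct^{N-2}k(t)\,\omega(t)\kappa(t)
\le Ct^{N-1}\frac{\omega(t)^m}{\Lambda(t)^2}.
\]
Summing over dyadic shells and using \eqref{contra}, we obtain
\[
\int_\Gamma|z\,\partial_\nu\eta|
\le C+C\int_r^1\theta(2t)\frac{\omega(t)^m}{\Lambda(t)}\frac{dt}t
+C\int_{\Gamma\setminus B_r}\Lambda(|x|)\frac{x\cdot\nu}{|x|^N}\,d\sigma .
\]
The first integral on the right is $o(\Lambda(r))$ by \eqref{Lam}. The measure
$(x\cdot\nu)|x|^{-N}d\sigma$ is finite, by the divergence theorem for $x|x|^{-N}$
on $\Omega\setminus B_t$. So the second integral is $o(\Lambda(r))$ by dominated
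convergence. Since $g(0)\ne0$, \eqref{green} yields
\begin{equation}\label{small}
\int_\Gamma\eta=o(\Lambda(r)).
\end{equation}

\emph{Step 3: computing the integral.}
Let $\varphi_0=\varepsilon|x_1|+\Phi(|x_1|)$. The integral of $\eta$ over the
graph of $\varphi_0$ is zero, because $\eta$ is odd in $x_2$. The graphs of
$\varphi$ and $\varphi_0$ differ only above $\Sigma$. There write $x'=(x_1,\hat x)$
with $\hat x=(x_2,\dots,x_{N-1})$, and put $t=|\hat x|$ and
$k=k(x_2)\le t\kappa(t)$. We have $0\le\varphi_0\le\varphi\le2k$ and
\[
\varphi-\varphi_0\le k\omega(t),\qquad
|\partial_1\varphi-\partial_1\varphi_0|\le\omega(t),\qquad
|\partial_2\varphi|\le\omega(t)\kappa(t).
\]
With $j(s)=\sqrt{1+s^2}$, it follows that
\begin{align*}
|\eta(x',\varphi)-\eta(x',\varphi_0)|&\le Ct^{1-N}\omega(t)\kappa(t)^2,\\
|\eta(x',\varphi_0)-x_2\xi(t)|&\le Ct^{1-N}\kappa(t)^2,\\
0\le j(|\nabla\varphi|)-j(\partial_1\varphi)&\le\omega(t)^2\kappa(t)^2 .
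\end{align*}
Consequently,
\begin{multline*}
\eta(x',\varphi)j(|\nabla\varphi|)-\eta(x',\varphi_0)j(\partial_1\varphi_0)\\
=x_2\xi(t)\big(j(\partial_1\varphi)-j(\partial_1\varphi_0)\big)
+O\big(t^{1-N}\omega(t)\kappa(t)^2\big).
\end{multline*}
The error occurs only for $t\le1$. Its integral over $\Sigma$ is at most
$C\int_0^1\omega\kappa^3\,dt/t$, which is finite by \eqref{Lam}. Hence
\begin{equation}\label{deficit}
\int_\Gamma\eta\le C-\int_{\{x_2>0\}}x_2\,\xi(|\hat x|)\,l(x_2)\,d\hat x,\quad
l=\int_{-k}^k\big(j(\partial_1\varphi_0)-j(\partial_1\varphi)\big)dx_1 .
\end{equation}

Fix $x_2>0$ and regard $e=\varphi-\varphi_0\ge0$ as a function of $x_1$. Then
$e(\pm k)=0$ and $e(0)=\Phi(k/2)\ge k\omega(k)/8$. The function
$j'(\partial_1\varphi)$ is nondecreasing and jumps by $2j'(\varepsilon)$ at $0$.
Since $j''\ge c$ on $[-2,2]$, Taylor's formula and an integration by parts give
\begin{align*}
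l&\ge\int_{-k}^k\big(-j'(\partial_1\varphi)e'+c|e'|^2\big)dx_1\\
&\ge2j'(\varepsilon)e(0)+c\,\frac{e(0)^2}k\ \ge\ c\,k\,\omega(k)^{(m+1)/2}.
\end{align*}
The term linear in $e(0)$ is present only when there is an edge. This accounts for
the two different thresholds.

In \eqref{deficit} keep only the region where $2r\le x_2\le1/4$ and
$|\hat x|\le2x_2$. This gives
\[
\int_\Gamma\eta\le C-c\int_{2r}^{1/4}\frac{k(s)}{s^2}\,\omega(k(s))^{(m+1)/2}\,ds .
\]
Now $k(s)/s^2\ge c\kappa(s)^2/k(s)\ge c\kappa(k(s))k'(s)/k(s)$, and
$\kappa\,\omega^{(m+1)/2}=\omega^m/\Lambda$. Substitute $t=k(s)$ and note that
$k(2r)\le r$ for small $r$. By \eqref{Lam},
\[
\int_\Gamma\eta\le C-c\int_r^{k(1/4)}\frac{\omega^m}\Lambda\,\frac{dt}t
\le C-c\Lambda(r).
\]
This contradicts \eqref{small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency in (i) and (ii) is contained in Theorem~\ref{thm:main}. By
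Lemma~\ref{lem:domain}, it remains to construct the control problem on the domain
above. Take
\begin{gather*}
A=-\Delta+1,\quad f=\ell=0,\quad L=\tfrac12(y-y_d(x))^2,\\
g_i(x,y)=y,\quad\zeta_i(t)=t,\quad p=q=2N,\quad\lambda_i=\mu_i=1,
\end{gather*}
with $y_d$ to be chosen. Then $\vartheta_1=\vartheta_2=\vartheta$, where
$\vartheta(t)=t+t^{2N-1}$.

Let $\mathcal R(F,g)$ be the solution of $-\Delta z+2z=F$, $\partial_\nu z+z=g$.
For large $s$, the function $z=\exp(-s|x-e_N/2|^2)$ satisfies
$\partial_\nu z+z\le0$ on $\Gamma$ and $-\Delta z+2z\le C$ in $\Omega$. By
comparison, $\mathcal R(1,0)\ge c>0$ on $\overline\Omega$. Choose
$0\le\chi\in C_c^\infty(\Omega)$ so close to $1$ in $L^p(\Omega)$ that
$\bar y=-\mathcal R(\chi,0)$ has $\bar y(0)<0$. Put
\[
\bar u=-\bar y-\chi,\qquad\bar v=-\bar y|_\Gamma .
\]
Then \eqref{state} and \eqref{constr} hold, with equality in \eqref{constr} outside
$\{\chi>0\}$.

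Let $\phi_K=\mathcal R(\bar y-\vartheta(\bar u)-K,\,-\vartheta(\bar v))$. As
$K\to\infty$, $\phi_K\to-\infty$ uniformly. Take a cutoff
$\tilde\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$ that equals $1$ on
$\operatorname{supp}\chi$. Define
\begin{gather*}
\psi_1=-(1-\tilde\chi)(\phi_K+\vartheta(\bar u)),\qquad\psi_2=\psi_1|_\Gamma,\\
\bar\phi=-\vartheta(\bar u)-\psi_1,\qquad
y_d=\bar y+\psi_1+\Delta\bar\phi-\bar\phi .
\end{gather*}
Fix $K$ so large that $\psi_1\ge0$ and
$\psi_2(0)>|\vartheta'(\bar y(0))\bar y(0)|$. The function $y_d$ is smooth in
$\Omega$. Near $\Gamma$ we have $\bar\phi=\phi_K$, and hence $y_d=K$ there and
$\partial_\nu\bar\phi=\psi_2$. So $y_d\in C^\infty(\overline\Omega)$, (A2)--(A6)
hold, and \eqref{adj} and \eqref{kkt} are satisfied with $\psi_i\ge0$. The state
equation and the constraints are linear, and the cost is strictly convex.
Therefore $(\bar u,\bar v)$ is the unique minimizer, and $(\bar\phi,\psi_1,\psi_2)$
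is the triple of Theorem~\ref{thm:oc}.

The functions $\bar y$, $\bar\phi$ and $z_*=\vartheta'(\bar y(0))\bar y-\bar\phi$
have bounded Laplacians and H\"older continuous Neumann data that do not vanish at
$0$. By Lemma~\ref{lem:lower} they satisfy \eqref{lower}. So do $\bar u$ and
$\bar v$, which equal $-\bar y$ on $\Gamma$. Finally, on $\Gamma$ we have
$\psi_i=\vartheta(\bar y)-\bar\phi$, and thus
\[
\psi_i(x)-\psi_i(0)=z_*(x)-z_*(0)+O\big(|\bar y(x)-\bar y(0)|^2\big).
\]
Theorem~\ref{thm:main}, applied with $\Omega$ as its own model, and \eqref{slow}
show that the last term is $o(|x|)$. Hence $\psi_1$ and $\psi_2$ satisfy
\eqref{lower} too.
\end{proof}

\end{document}
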